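# Two Parameters Suffice up to a Factor of Two: Layouts of Persistence Modules and the Limits of GRIL

Claude

*Autonomous unpublished manuscript*

## Abstract

The vectorization GRIL works with $2$-parameter persistence modules and reads them through generalized ranks, which it computes by zigzag persistence. We study what each of these two restrictions costs.

For every $d$, we construct an exact functor $\Phi$ from $d$-parameter to $2$-parameter modules that preserves the interleaving distance up to a factor of $2$. Every vector space of $\Phi M$ is a direct sum of at most two vector spaces of $M$. This holds for all modules over any field. The output generally has unbounded support. For inputs supported in the unit cube, we give a version on a finite grid with an additive error.

The functor is a *layout*: it is assembled from copies of the input's spaces and scalar multiples of its maps. For $d\ge3$, one copy per point is not enough, and no bounded number of copies reaches one parameter.

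Zigzags are far more restrictive. For fixed $d\ge3$, reading generalized ranks on a grid of side $n$ from zigzag layouts requires $\Theta(n^{d-2})$ copies. Combining the two results, we find for every $w$ two finitely presented $2$-parameter modules, of pointwise dimension at most $12$ and at positive distance, whose GRILs agree after every layout with at most $w$ copies per point.

## 1 Introduction

Multiparameter persistent homology assigns to a function $\mathcal X\to\mathbb R^d$ a diagram of vector spaces indexed by $\mathbb R^d$. The natural metric on these diagrams is the interleaving distance $\mathrm d_I$ (Lesnick, 2015). For $d\ge2$ they have no classification by barcodes (Carlsson & Zomorodian, 2009), so machine learning methods use stable partial summaries. Examples include the landscapes of Vipond (2020), Fersztand & Jendrysiak (2026) and Fang et al. (2026).

Xin et al. (2023) introduced the Generalized Rank Invariant Landscape (GRIL). It records generalized ranks (Kim & Mémoli, 2021) over anti-diagonal strips called worms. Its algorithm rests on a theorem of Dey, Kim & Mémoli (2022): in two parameters, a generalized rank can be read from one zigzag barcode. For more parameters, Dey & Xin (2024) consider an analogous boundary path implausible, and their algorithm adds a folding step that uses more than the barcode.

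GRIL thus makes two choices. It works in the plane, and it examines the plane through zigzags. Can the information lost by either choice be recovered by first rearranging the input? We study this question for *layouts*, which place copies of the input's vector spaces at new positions and connect them by scalar multiples of its maps. The *load* of a layout is the largest number of copies at one position. Our results are as follows.

- **Two parameters suffice** (Theorem 3.1). For every $d$, one layout $\Phi$ of load at most $2$ satisfies
$$\tfrac12\,\mathrm d_I(M,N)\le \mathrm d_I(\Phi M,\Phi N)\le \mathrm d_I(M,N)$$
for all $d$-parameter modules. Neither the load nor the distortion depends on $d$ or on the modules. The output need not be finitely presented. Proposition 4.1 gives a finite version, with additive error, for inputs supported in the unit cube.
- **The load and the number of parameters are optimal** for $d\ge3$, among layouts of finite load (Proposition 5.4). We do not know whether the distortion $2$ is optimal.
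- **Zigzags need many copies** (Theorem 5.1). For fixed $d\ge3$, load $\Theta(n^{d-2})$ is necessary and sufficient to read all generalized ranks on a grid of side $n$ from barcodes of zigzag layouts. Hence the Dey–Kim–Mémoli theorem has no analogue of bounded load beyond two parameters.
- **No bounded load makes GRIL complete** (Corollary 5.3). This holds even for finitely presented $2$-parameter inputs of pointwise dimension at most $12$, with all layouts of the given load and all intervals available.

Encoding linear algebra in $2$-parameter modules is a familiar idea. The classical encodings, which go back to the subspace problems of Gelfand & Ponomarev (1972), are designed to retain isomorphism types. Buchet & Escolar (2019) realize $1$-parameter modules as restrictions of $2$-parameter indecomposables. Closest to our first result, Bjerkevik, Botnan & Kerber (2020) encode a matrix invertibility problem in pairs of staircase-decomposable modules with prescribed distance. We know of no earlier functor that controls the distance from both sides for all pairs of $d$-parameter modules.

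Clause, Kim & Mémoli (2022) compare generalized ranks with zigzag barcodes along paths in the plane, a case of load one. Our lower bound adapts the parity systems of Tseitin (1968) and Cai, Fürer & Immerman (1992). It uses the strategy of keeping the one violated equation away from the inspected ones, as in Atserias, Bulatov & Dawar (2009).

## 2 Background

Fix any field $\Bbbk$. We give $\mathbb R^d$ the product order and write $a+\varepsilon$ for $a+(\varepsilon,\dots,\varepsilon)$.

A *module* on a poset $P$ is a functor from $P$ to $\Bbbk$-vector spaces. It is a *$d$-parameter module* if $P=\mathbb R^d$. Its *pointwise dimension* is $\sup_a\dim M_a$, and it is *pfd* if every $M_a$ is finite-dimensional. We write $T^\varepsilon$ for any structure map $M_a\to M_{a+\varepsilon}$, and $\alpha$ for a structure map whose endpoints are clear.

**Definition 2.1 (Interleaving distance).** An *$\varepsilon$-interleaving* of $M$ and $N$ consists of maps $\varphi_a:M_a\to N_{a+\varepsilon}$ and $\psi_a:N_a\to M_{a+\varepsilon}$ that commute with the structure maps and satisfy
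$$\psi_{a+\varepsilon}\varphi_a=T^{2\varepsilon},\qquad \varphi_{a+\varepsilon}\psi_a=T^{2\varepsilon}.$$
The distance $\mathrm d_I(M,N)\in[0,\infty]$ is the infimum of such $\varepsilon$.

A subset of a poset is *convex* if it contains everything between any two of its points. A *path* is a finite sequence in which consecutive points are comparable. An *interval* is a nonempty convex set in which any two points are joined by a path. A *zigzag poset* is generated by a finite line graph with arbitrarily oriented edges. Pulling a module back along a path gives a module on a zigzag poset, and pfd zigzag modules are classified by their barcodes.

**Definition 2.2 (Generalized rank and GRIL).** For a connected subposet $I$, put
$$\mathsf{rk}^M(I)=\operatorname{rank}\big(\varprojlim M|_I\to\varinjlim M|_I\big).$$
The map factors through $M_q$ for every $q\in I$. For a $2$-parameter module, the GRIL value $\lambda^M(p,k,\ell)$ is the supremum of the $\delta$ for which the $\ell$-worm of width $\delta$ at $p$ has generalized rank at least $k$. This worm is the union of the squares of side $2\delta$ centered at $p+(x,-x)$, for $|x|\le(\ell-1)\delta$.

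**Theorem 2.3 (Dey, Kim & Mémoli, 2022).** *Let $J$ be an interval of a finite $2$-dimensional grid. There is a path in $J$ such that, for every pfd module $W$ on $J$, the number of full bars along that path equals $\mathsf{rk}^W(J)$.*

**Definition 2.4 (Layout).** A *layout* $\Phi$ of $d$-parameter modules on a poset $P$ consists of the following data.

- For each $p\in P$, a finite, possibly empty, list of points $a_i(p)\in\mathbb R^d$.
- For $p\le q$, a scalar matrix $B^{pq}$ with $B^{pq}_{ji}=0$ unless $a_i(p)\le a_j(q)$.

We require $B^{pp}=\mathrm{id}$ and $B^{qr}B^{pq}=B^{pr}$. The module $\Phi M$ has spaces
$$(\Phi M)_p=\bigoplus_i M_{a_i(p)}$$
and structure maps with blocks $B^{pq}_{ji}\,\alpha$. The *load* is the supremum of the lengths of the lists. A *zigzag layout* is a layout on a zigzag poset.

A layout is an exact functor and preserves direct sums. Load $w$ multiplies pointwise dimension by at most $w$. Composing layouts of loads $w$ and $w'$ gives a layout of load at most $ww'$. Restrictions to lines, planes and paths have load one.

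We need three elementary facts.

**Proposition 2.5.**

(a) *For a convex set $R$, let $M^R$ agree with $M$ on $R$ and vanish elsewhere. An $\varepsilon$-interleaving of $M,N$ induces one of $M^R,N^R$: keep the maps at $a$ if $a,a+\varepsilon\in R$, and use zero otherwise.*

(b) *If $\varepsilon\in\rho\mathbb Z_{\ge0}$ and the restrictions of $M,N$ to $\rho\mathbb Z^d$ are $\varepsilon$-interleaved, then $\mathrm d_I(M,N)\le\varepsilon+\rho$.*

(c) *The* thickening *of a module $E$ on a convex set $Q\subseteq\mathbb Z^d$ has the space $E_{\lfloor a\rfloor}$ at $a$ if $\lfloor a\rfloor\in Q$, and zero otherwise. Thickenings of non-isomorphic modules on $Q$ are at distance at least $1/2$.*

*Proof.* (a) Each required identity compares two maps from a point $a$ to a point $b\ge a$, passing through points between them. If $a$ or $b$ lies outside $R$, both maps vanish. Otherwise all the points lie in $R$, and the original identity applies.

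(b) Let $\lceil\cdot\rceil$ round up to $\rho\mathbb Z^d$. Use the maps
$$M_a\to M_{\lceil a\rceil}\xrightarrow{\ \varphi\ }N_{\lceil a\rceil+\varepsilon}\to N_{a+\varepsilon+\rho}$$
and their counterparts for $\psi$. They are natural because rounding is monotone. Naturality on the lattice reduces their composites to those of $\varphi$ and $\psi$.

(c) If $\varepsilon<1/2$ and $a\in\mathbb Z^d$, then $a$, $a+\varepsilon$ and $a+2\varepsilon$ have the same floor. So an $\varepsilon$-interleaving restricts to an isomorphism on $Q$. ∎

**Overview.** We copy short diagonal segments of $M$ onto long anti-diagonal strips, which we call wires. They resemble worms but may bend and cross. An interleaving of the outputs transports a linear map along each wire. Wires belonging to comparable points meet under three triangular caps, which force their transported maps to be compatible. The caps must be taller than the shift of the interleaving, and this costs the factor $2$.

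## 3 The Wire Layout

**Theorem 3.1.** *For every $d\ge1$ there is a layout $\Phi$ on $\mathbb R^2$ of load at most $2$ such that, for all $d$-parameter modules $M,N$,*
$$\tfrac12\,\mathrm d_I(M,N)\le \mathrm d_I(\Phi M,\Phi N)\le \mathrm d_I(M,N).$$

We define a layout $\Phi=\Phi_{A,H}$ for any countable sets $A\subset\mathbb R^d$ and $H\subset(0,\infty)$. The theorem uses $A=\mathbb Q^d$ and $H=\mathbb Q_{>0}$.

In this section, $(s,t)$ denotes the point $(t+s,t-s)\in\mathbb R^2$. In these coordinates
$$(s,t)\le(s',t')\iff|s-s'|\le t'-t,\qquad (s,t)+\varepsilon=(s,t+\varepsilon).$$
If $c:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $t-c(s)$ is a monotone function on $\mathbb R^2$.

**Wires and meetings.** A *wire* is a pair $i=(a,h)\in A\times H$. Give each wire a rest level $D_i$ so that the bands $[D_i-h,D_i+2h]$ are pairwise disjoint. A *meeting* is an ordered pair of wires $i=(a,h)$, $j=(b,h)$ with the same $h$, where $a\le b$ and $a\ne b$.

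Enumerate the meetings and allot them consecutive intervals of the $s$-axis, starting at $s=0$. Define functions $c_l:\mathbb R\to\mathbb R$ as follows. During the interval of the meeting $(i,j)$, the function $c_j$ moves at unit speed from $D_j$ to $D_i$, stays there for a length $8h+1$, and returns at unit speed. In all other cases $c_l(s)=D_l$. Every $c_l$ is $1$-Lipschitz, and at each $s$ at most one wire is away from its rest level.

The *height* over the wire $i=(a,h)$ is $\tau_i(s,t)=t-c_i(s)$. The *spine* of $i$ is $\{\tau_i=0\}$, and its *body* is $\{-h\le\tau_i<h\}$.

**Caps.** Within the stay of each meeting $(i,j)$, choose three disjoint intervals $[s_k-h,s_k+h]$ and put
$$\Delta_k=\{(s,t):h\le t-D_i<2h-|s-s_k|\},\qquad k=1,2,3.$$
The cap $\Delta_1$ belongs to $i$, the cap $\Delta_2$ belongs to $j$, and the *joint cap* $\Delta_3$ belongs to both. Let $R_i$ be the union of the body and all the caps of $i$.

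**Proposition 3.2.**

(a) *Each $R_i$ is convex.*

(b) *No point lies in three of the regions $R_i$. During the stay of a meeting $(i,j)$, no other region meets the band $-h\le t-D_i\le2h$.*

(c) *If $p$ lies in a cap of $i$ and $p\le q\in R_i$, then $q$ lies in the same cap.*

*Proof.* (a) We have $R_i=\{c_i(s)-h\le t<e_i(s)\}$, where $e_i$ is $c_i+h$ plus the tents $\max(0,h-|s-s_k|)$ of the caps of $i$. The tents have disjoint supports on which $c_i$ is constant, so $e_i$ is $1$-Lipschitz. Hence $R_i$ is the intersection of an up-set and a down-set.

(b) The bands of resting wires are disjoint, and at most one wire is not resting.

(c) By (a) and monotonicity, the straight segment from $p$ to $q$ lies in $R_i\cap\{\tau_i\ge h\}$. This set is the union of the caps of $i$, whose projections to the $s$-axis are disjoint open intervals. The segment is connected, so it stays in one cap. ∎

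**Definition 3.3 (Wire layout).** For $i=(a,h)$, let $W_iM$ be the module $p\mapsto M_{a+\tau_i(p)}$, cut off to $R_i$ as in Proposition 2.5(a). If $p$ lies in the joint cap of a meeting $(i,j)$, put
$$K_p=\{(x,-\alpha x)\}\subseteq(W_iM)_p\oplus(W_jM)_p.$$
Elsewhere put $K_p=0$. By Proposition 3.2(c), $K$ is a submodule of $\bigoplus_iW_iM$. Define
$$\Phi M=\Big(\bigoplus_iW_iM\Big)\Big/K.$$

On a joint cap we identify the quotient with $(W_jM)_p$ by $(x,y)\mapsto\alpha x+y$. Each structure map of $\Phi M$ then sends each summand either to zero, or to one summand by a structure map of $M$. Which case occurs does not depend on $M$. So $\Phi$ is a layout, whose matrices are the structure maps of $\Phi$ applied to the constant module $\Bbbk$. Its load is at most $2$ by Proposition 3.2(b).

At a meeting, the maps from the common body to the three caps are diagonal shifts followed by
$$\pi_1=(1\ \ 0),\qquad\pi_2=(0\ \ 1),\qquad\pi_3=(\alpha\ \ 1).$$
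This is the dual of the classical description of a linear map by two axes and its graph.

### 3.1 Stability of the wire layout

**Proposition 3.4.** *If $M,N$ are $\varepsilon$-interleaved, then so are $\Phi M,\Phi N$.*

*Proof.* The map $p\mapsto a+\tau_i(p)$ is monotone and commutes with diagonal shifts. Pull the interleaving back along it and apply Proposition 2.5(a). This gives an $\varepsilon$-interleaving of $W_iM$ and $W_iN$. Take the direct sum over $i$.

It remains to check that the submodules $K$ are preserved. Let $p$ lie in the joint cap of $(i,j)$. If $p+\varepsilon$ lies in the same cap, then $(x,-\alpha x)$ is sent to $(\varphi x,-\alpha\varphi x)$. Otherwise $p+\varepsilon\notin R_i\cup R_j$ by Proposition 3.2(c), and the image is zero. The same holds for $\psi$. ∎

### 3.2 Inverse stability of the wire layout

An interleaving of $\Phi M$ and $\Phi N$ can mix different wires. The next proposition nevertheless extracts an interleaving of the inputs from it.

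**Proposition 3.5.** *Suppose $\Phi M,\Phi N$ are $\delta$-interleaved, where $0<\delta<h\in H$. Put $\varepsilon=\delta+h$. Then there are maps $\varphi_a:M_a\to N_{a+\varepsilon}$ and $\psi_a:N_a\to M_{a+\varepsilon}$, natural in $a\in A$, such that*
$$\psi_{a+\varepsilon}\varphi_a=T^{2\varepsilon}\quad\text{and}\quad\varphi_{a+\varepsilon}\psi_a=T^{2\varepsilon}$$
*whenever $a$, $a+\delta$ and $a+\varepsilon$ belong to $A$.*

*Proof.* Let $F_p:(\Phi M)_p\to(\Phi N)_{p+\delta}$ and $G_p:(\Phi N)_p\to(\Phi M)_{p+\delta}$ be the interleaving. Throughout the proof, $T$ denotes structure maps of $M$ or $N$, applied to each summand.

*Step 1: transport along a wire.* Let $i=(a,h)$. If $-h\le\tau_i(p)<h-\delta$, then $p$ and $p+\delta$ lie in the body of $i$. So $F_p$ has a diagonal block
$$F_p^{ii}:M_{a+\tau_i(p)}\to N_{a+\tau_i(p)+\delta}.$$
By Proposition 3.2(b), no point of a body lies in a joint cap. Hence structure maps between points of the body of $i$ are block diagonal. For two points $p\le q$ in the above range, naturality gives
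$$T^rF^{ii}_p=F^{ii}_qT^r,\qquad r=\tau_i(q)-\tau_i(p).\tag{1}$$

Fix $0<\eta<h-\delta$. Let $p,p'$ be points on the spine whose $s$-coordinates differ by at most $\eta/2$. Both are below $q=p+\eta$, so (1) gives
$$T^\eta F_p^{ii}=F_q^{ii}T^\eta=T^\eta F_{p'}^{ii}.$$
Since $\eta<h$, the map
$$\varphi_a:=T^hF_p^{ii}:M_a\to N_{a+\varepsilon}$$
is the same for all $p$ on the spine. Define $\psi_a$ from $G$ in the same way.

*Step 2: the three caps.* Consider a meeting of $i=(a,h)$ and $j=(b,h)$. During its stay, for $p$ on the common spine, $F_p$ is a map
$$M_a\oplus M_b\to N_{a+\delta}\oplus N_{b+\delta}.$$
The argument of Step 1 applies to this whole matrix. So $S=T^hF_p$ is constant along the stay. Its diagonal entries are $\varphi_a$ and $\varphi_b$.

Let $p_k$ be the point of the spine with $s=s_k$, and put $q_k=p_k+h$. Since $\delta<h$, both $q_k$ and $q_k+\delta$ lie in $\Delta_k$. Naturality for $p_k\le q_k$ reads
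$$\pi_kS=F_{q_k}\pi_kT^h.$$
For $k=1,2$, this gives
$$S=\begin{pmatrix}\varphi_a&0\\0&\varphi_b\end{pmatrix},\qquad\varphi_a=F_{q_1}T^h,\qquad\varphi_b=F_{q_2}T^h.\tag{2}$$
For $k=3$, it gives $\alpha\varphi_a=F_{q_3}T^h\alpha$ and $\varphi_b=F_{q_3}T^h$. Hence $\alpha\varphi_a=\varphi_b\alpha$.

So $\varphi$ is natural on $A$. By (2), $\varphi_a$ also vanishes on $\ker T^h$ whenever $(a,h)$ takes part in a meeting. The same statements hold for $G$ and $\psi$.

*Step 3: the composites.* Suppose $a$, $b=a+\delta$ and $a+\varepsilon$ lie in $A$. Take $p$ on the common spine during the stay of the meeting of $i=(a,h)$ and $j=(b,h)$. Put
$$u=F^{jj}_{p-\delta}:M_a\to N_b.$$
The points $p-\delta$, $p$ and $p+\delta$ lie in the common body, so $G_pF_{p-\delta}=T^{2\delta}$. Compose with $T^h$ and take the $(j,j)$ block. Since $T^hG_p$ is diagonal by Step 2, we get
$$\psi_bu=T^{h+2\delta}.\tag{3}$$

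By (1) and the naturality of $\varphi$,
$$T^{h+\delta}u=\varphi_bT^\delta=T^\delta\varphi_a.$$
Thus $\varphi_a-T^hu$ takes values in $\ker T^\delta\subseteq\ker T^h$. The wire $(a+\varepsilon,h)$ meets $(a,h)$, so $\psi_{a+\varepsilon}$ vanishes on this kernel. Using the naturality of $\psi$ and then (3),
$$\psi_{a+\varepsilon}\varphi_a=\psi_{a+\varepsilon}T^hu=T^h\psi_bu=T^{2h+2\delta}.$$
Exchanging $F$ and $G$ gives the other identity. ∎

*Proof of Theorem 3.1.* Take $A=\mathbb Q^d$ and $H=\mathbb Q_{>0}$. The upper bound is Proposition 3.4.

For the lower bound, we may assume that $\mathrm d_I(\Phi M,\Phi N)$ is finite. Choose rationals $h>\delta>\mathrm d_I(\Phi M,\Phi N)$. Proposition 3.5 gives a $(\delta+h)$-interleaving on $\mathbb Q^d$. Apply Proposition 2.5(b) with $\rho=(\delta+h)/m$ and let $m\to\infty$. This yields $\mathrm d_I(M,N)\le\delta+h$. Now let $\delta$ and $h$ decrease to $\mathrm d_I(\Phi M,\Phi N)$. ∎

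**Remark 3.6.** If all structure maps of $M$ and $N$ are injective, the distance is preserved exactly. Indeed, the factors $T^h$ can then be cancelled in Proposition 3.5, so the blocks $F^{ii}_p$ and $G^{ii}_p$ on the spines already form a $\delta$-interleaving on $\mathbb Q^d$.

**Remark 3.7.** The construction also acts on spaces. Its matrices have entries in $\{0,1\}$, with at most one $1$ in each column. Given a filtration $(X_a)_{a\in\mathbb R^d}$, they define maps between the pointed spaces $Y_p=\{*\}\sqcup\bigsqcup_iX_{a_i(p)}$. We have $H_k(Y,*)=\Phi H_k(X)$ in every degree. These maps need not be inclusions.

The theorem transfers guarantees for vectorizations from two parameters to any number.

**Corollary 3.8.** *Let $g$ be nondecreasing. Suppose a map $V$ into a normed space satisfies*
$$g(\mathrm d_I(W,W'))\le\|V(W)-V(W')\|\le \mathrm d_I(W,W')$$
*for all $2$-parameter modules of pointwise dimension at most $2r$. Then, for every $d$ and all $d$-parameter modules of pointwise dimension at most $r$,*
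$$g\big(\tfrac12\mathrm d_I(M,N)\big)\le\|V(\Phi M)-V(\Phi N)\|\le \mathrm d_I(M,N).$$

## 4 Discretization

GRIL is computed on a finite grid. We therefore record a finite form of the wire layout.

**Proposition 4.1.** *Let $n\ge2$ and $\rho=1/n$. There is a layout $\Phi_n$ of load at most $2$ whose outputs are constant on the half-open cells of $\rho\mathbb Z^2$ and vanish outside a square of side $n^{O(d)}$. For all $M,N$ supported in $[0,1]^d$,*
$$\tfrac12\mathrm d_I(M,N)-4\rho\le \mathrm d_I(\Phi_nM,\Phi_nN)\le \mathrm d_I(M,N)+2\rho.$$
*If $M$ is pfd, then $\Phi_nM$ is finitely presented.*

*Proof.* Take $A=\rho\mathbb Z^d\cap[0,1]^d$ and $H=\{\rho,2\rho,\dots,1\}$, with consecutive rest levels $4$ apart. There are $n^{O(d)}$ wires and meetings, and the meetings occupy an interval $[0,s_*]$ of length $n^{O(d)}$.

Choose a square $\Sigma$ of side $n^{O(d)}$ containing every point of every $R_i$ with $0\le s\le s_*$. Let $\Phi'M=(\Phi_{A,H}M)^\Sigma$. Proposition 3.4 holds for $\Phi'$ by Proposition 2.5(a). Proposition 3.5 also holds for $\Phi'$, because its proof needs only points of the regions $R_i$ with $0\le s\le s_*$.

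Put $(\Phi_nM)_p=(\Phi'M)_{\rho\lfloor p/\rho\rfloor}$. This module is $\rho$-interleaved with $\Phi'M$, which gives the upper bound. It is constant on cells and nonzero on only finitely many of them, which gives the last assertion.

For the lower bound, let $\delta_0=\mathrm d_I(\Phi_nM,\Phi_nN)$. Zero maps show that $\mathrm d_I(M,N)\le1$, so $\delta_0$ is finite. Choose $\delta\in\rho\mathbb Z$ with $\delta_0+2\rho<\delta\le\delta_0+3\rho$. Then $\Phi'M$ and $\Phi'N$ are $\delta$-interleaved. It suffices to show that $\mathrm d_I(M,N)\le2\delta+2\rho$, which is clear if $\delta\ge1$.

If $\delta<1$, apply Proposition 3.5 with $h=\delta+\rho$. Extend $\varphi$ and $\psi$ by zero to $\rho\mathbb Z^d$. Each required identity either has zero source or target, or involves only points of the cube. So the restrictions to the lattice are $(2\delta+\rho)$-interleaved. Proposition 2.5(b) finishes the proof. ∎

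## 5 Limits of Zigzags and Generalized Ranks

### 5.1 The load needed to compute a generalized rank

In two parameters, Theorem 2.3 computes every generalized rank on a grid with a zigzag layout of load one. Each further parameter costs a factor proportional to the side of the grid.

**Theorem 5.1.** *Let $d\ge3$ and $n\ge2d$.*

(i) *For every interval $I$ of $\{0,\dots,n-1\}^d$, there is a zigzag layout $Z$ of load at most $2d(2n)^{d-2}$ such that the barcode of $ZM$ determines $\mathsf{rk}^M(I)$ for every pfd module $M$.*

(ii) *There are an interval $I$ of this grid and finitely presented $d$-parameter modules $M,N$, of bounded support and pointwise dimension at most $d(d-1)$, such that*
$$\mathsf{rk}^M(I)=1,\qquad\mathsf{rk}^N(I)=0,\qquad \mathrm d_I(M,N)\ge\tfrac12,$$
*and $ZM\cong ZN$ for every zigzag layout $Z$ of load less than $\lfloor n/d\rfloor^{d-2}/(4d^2)$.*

*Proof of (i).* Call a nonempty intersection of $I$ with a set $a+\mathbb Z(1,\dots,1)$ a *line*. Write $L^-$ and $L^+$ for the least and greatest points of a line $L$. Two lines are *adjacent* if they contain points differing by a standard basis vector. The union of two adjacent lines is totally ordered, and each line is adjacent to at most $2d$ others.

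We claim that $\varprojlim M|_I$ is the space of families $x_L\in M_{L^-}$ satisfying
$$\alpha x_L=x_{L'}\quad\text{for adjacent }L,L'\text{ with }L^-<L'^-.\tag{4}$$
Every element of the limit gives such a family. Conversely, push each $x_L$ up its line. Suppose $q\in L$ and $q+e_i\in L'$. By (4), the vectors at these two points are images of the same vector at $\min(L^-,L'^-)$, so they are compatible. By convexity, every relation in $I$ is a chain of such steps. This proves the claim.

Dually, $\varinjlim M|_I$ is the quotient of $\bigoplus_LM_{L^+}$ by the relations $x\sim\alpha x$, for $x\in M_{L^+}$ and adjacent $L,L'$ with $L^+<L'^+$.

Sort the lines into consecutive layers $1,\dots,J$ by the value of $a_1-a_d$, and add an empty layer $J+1$. Each layer has at most $(2n)^{d-2}$ lines. Adjacent lines lie in the same layer or in consecutive layers. Assign each adjacent pair to the smaller of its layer numbers.

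Let $A_j$ be the sum of the spaces $M_{L^-}$ over layer $j$. The equations (4) assigned to $j$ say that two elements have the same image in a diagram $A_j\to C_j\leftarrow A_{j+1}$, where $C_j$ has one summand for each pair. Dually, the colimit relations give diagrams $A'_j\leftarrow C'_j\to A'_{j+1}$. Join them:
$$A_{J+1}\to C_J\leftarrow\cdots\to C_1\leftarrow A_1\longrightarrow A'_1\leftarrow C'_1\to\cdots\leftarrow C'_J\to A'_{J+1}.$$
The middle map is $M_{L^-}\to M_{L^+}$ on one line of layer $1$, and zero on the others.

This is a zigzag layout of the stated load. Its left half has limit $\varprojlim M|_I$, its right half has colimit $\varinjlim M|_I$, and the middle map induces the canonical map between them. The rank of that map depends only on the isomorphism type of the zigzag. ∎

*Proof of (ii).* Put $m=\lfloor n/d\rfloor$. Let $\Gamma$ be the grid graph on $\{0,\dots,m-1\}^{d-1}$, with edges oriented from $u$ to $u+e_i$. For a function $z$ on the edges, let $(\partial z)(u)$ be the inflow minus the outflow at $u$.

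*The modules.* For a vertex $v$, define
$$v^-=\Big(v,\ (d-1)(m-1)-\sum_iv_i\Big),\qquad v^+=v^-+e_d.$$
Let $I$ consist of all these points. It lies in the given grid, on two consecutive levels of the coordinate sum, so it is convex. Its strict relations are $u^-<v^+$ for $v=u$ or $v=u+e_i$. Hence it is connected and is an interval.

For $q\in I$, put $X(q)=\{v:q\le v^+\}$, and let $\mathcal E(q)$ be the set of edges whose head lies in $X(q)$. Then $|X(q)|\le d$ and $|\mathcal E(q)|\le d(d-1)$. Moreover $u\in X(u^-)$, and $\mathcal E(u^-)$ contains every edge at $u$.

For a function $c$ on the vertices, define
$$E^c_{v^+}=\Bbbk^{\mathcal E(v^+)}\oplus\Bbbk,\qquad E^c_{u^-}=\{(x,y)\in\Bbbk^{\mathcal E(u^-)}\oplus\Bbbk:(\partial x)(u)=c(u)y\}.$$
The structure maps are coordinate projections, and all dimensions are at most $d(d-1)$. Let $o$ be the origin of $\Gamma$. Let $M$ and $N$ be the thickenings of $E^0$ and $E^{\mathbf 1_o}$.

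An element of $\varprojlim E^c$ is a function $x$ on all edges together with a scalar $y$ such that $\partial x=yc$. No edge has head $o$, so $E^c_{o^+}=\Bbbk$, and the limit-to-colimit map factors through $y$.

For $c=0$, the coordinate $y$ spans a constant summand, so the generalized rank is $1$. For $c=\mathbf 1_o$, summing $\partial x=yc$ over all vertices gives $y=0$, so the generalized rank is $0$. Proposition 2.5(c) now gives the distance bound.

*A large component.* Let $X$ be a set of fewer than $m^{d-2}/(2d)$ vertices. We claim that $\Gamma-X$ has a component $\beta(X)$ containing more than half of all vertices of $\Gamma$.

Join each ordered pair of vertices by the path that corrects the coordinates one at a time, in order. A given vertex lies on at most $(d-1)m^d$ of these $m^{2d-2}$ paths. So more than half of the paths avoid $X$. The components $C$ of $\Gamma-X$ therefore satisfy $\sum_C|C|^2>m^{2d-2}/2$, and one of them has more than $m^{d-1}/2$ vertices.

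This component is unique. Hence $\beta(Y)\subseteq\beta(X)$ whenever $X\subseteq Y$ and both are defined.

*Local isomorphisms.* Suppose $\partial z=\mathbf 1_o-\mathbf 1_v$. Then
$$\theta_z(x,y)=(x+y\,z|_{\mathcal E(q)},\,y)$$
is an isomorphism $E^0_q\to E^{\mathbf 1_o}_q$ for every $q\ne v^-$. These isomorphisms commute with the structure maps.

Let $Z$ be a zigzag layout of load $w<m^{d-2}/(4d^2)$, with positions $0,\dots,k$. Let $X_i$ be the union of the sets $X(\lfloor a\rfloor)$ over the points $a$ listed at position $i$ with $\lfloor a\rfloor\in I$. Put $X_{k+1}=\emptyset$. Since $|X_i\cup X_{i+1}|\le2dw<m^{d-2}/(2d)$, we can choose
$$v_i\in\beta(X_i\cup X_{i+1}),\qquad0\le i\le k.$$

Choose $z_0$ with $\partial z_0=\mathbf 1_o-\mathbf 1_{v_0}$. Both $v_i$ and $v_{i+1}$ lie in $\beta(X_{i+1})$, so they are joined by a path avoiding $X_{i+1}$. Add a unit flow along this path to $z_i$ to obtain $z_{i+1}$ with $\partial z_{i+1}=\mathbf 1_o-\mathbf 1_{v_{i+1}}$.

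At position $i$, apply $\theta_{z_i}$ to each nonzero summand. Since $v_i\notin X_i\cup X_{i+1}$, the maps $\theta_{z_i}$ are defined at both positions $i$ and $i+1$, and they commute with the arrow between them. At position $i+1$ they equal $\theta_{z_{i+1}}$, because $z_i$ and $z_{i+1}$ agree on every edge touching $X_{i+1}$. So these maps form an isomorphism $ZM\cong ZN$. ∎

### 5.2 Consequences for GRIL

To pass from finite paths to worms, we use the following extension of Theorem 2.3. Its proof is a standard compactness argument, given in Appendix A.

**Proposition 5.2.** *For a pfd $2$-parameter module $W$ and any interval $I\subseteq\mathbb R^2$, the rank $\mathsf{rk}^W(I)$ is the least number of full bars of $W$ along a path in $I$.*

**Corollary 5.3.** *For every $w$, there are finitely presented $2$-parameter modules $M',N'$ of pointwise dimension at most $12$, with $\mathrm d_I(M',N')>0$, that have the following property. For every layout $\Psi$ on $\mathbb R^2$ of load at most $w$, the modules $\Psi M'$ and $\Psi N'$ have the same barcode along every path and the same generalized rank over every interval. In particular,*
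$$\lambda^{\Psi M'}=\lambda^{\Psi N'}.$$

*Proof.* Take $M,N$ from Theorem 5.1(ii) with $d=3$, on a grid large enough that the conclusion covers load $2w$. Their pointwise dimension is at most $6$. Rescale them into the unit cube. Their distance stays positive, and the conclusion about layouts is unaffected.

Put $M'=\Phi_nM$ and $N'=\Phi_nN$, with $n$ large enough that the lower bound in Proposition 4.1 is positive. Composing $\Phi_n$, $\Psi$ and the pullback along any path gives a zigzag layout of load at most $2w$. So the barcodes along all paths agree. Proposition 5.2 gives the equality of generalized ranks. ∎

### 5.3 Optimality of the wire layout

**Proposition 5.4.** *Let $d\ge3$. Let $\Psi$ be a layout on $\mathbb R$ of finite load, or a layout on $\mathbb R^2$ of load at most one. Then there are finitely presented $d$-parameter modules $M,N$ with $\mathrm d_I(M,N)\ge1/2$ and $\mathrm d_I(\Psi M,\Psi N)=0$.*

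*Proof.* In the first case, take $M,N$ from Theorem 5.1(ii) on a sufficiently large grid. Restricting $\Psi$ to two points shows that corresponding structure maps of $\Psi M$ and $\Psi N$ have equal ranks.

The restrictions of these modules to $\rho\mathbb Z$ decompose into interval modules (Crawley-Boevey, 2015). The ranks determine the multiplicities, so the restrictions are isomorphic. Apply Proposition 2.5(b) and let $\rho\to0$.

The second case is proved in Appendix B. ∎

## 6 Conclusion

The two restrictions behind GRIL have different costs. Any number of parameters can be reduced to two by an exact functor that at most doubles pointwise dimension and preserves the interleaving distance up to a factor of $2$. Reading the resulting module through zigzags and generalized ranks loses information that no layouts of bounded load recover.

These results concern expressive power. The finite layout has size $n^{O(d)}$, and we make no claim about its practical speed. Two questions remain open: whether a layout can have distortion below $2$, and how small a finite layout with the guarantee of Proposition 4.1 can be.

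## Appendix A. Generalized ranks and finite paths

*Proof of Proposition 5.2.* The number of full bars along a path is the rank of its limit-to-colimit map. The corresponding map for $I$ factors through it. So every path in $I$ has at least $\mathsf{rk}^W(I)$ full bars.

For the converse, fix $p\in I$. The finite connected subsets $F\subseteq I$ containing $p$ form a directed family with union $I$. Put
$$U_F=\operatorname{im}(\varprojlim W|_F\to W_p),\qquad K_F=\ker(W_p\to\varinjlim W|_F).$$
Then $\mathsf{rk}^W(F)=\dim\big((U_F+K_F)/K_F\big)$. As $F$ grows, $U_F$ decreases and $K_F$ increases. Both are eventually constant because $W_p$ is finite-dimensional.

The eventual value of $K_F$ is $K_I$, since any relation in the colimit involves finitely many points. The eventual value of $U_F$ is $U_I$. Indeed, for a vector lying in every $U_F$, its extensions over the sets $F$ form a directed inverse system of nonempty finite-dimensional affine spaces. Such a system has a nonempty limit by linear compactness.

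So $\mathsf{rk}^W(F)=\mathsf{rk}^W(I)$ for all $F$ containing some $F_0$. Intersect $I$ with the finite grid spanned by the coordinates of $F_0$, and let $J$ be the connected component containing $F_0$. Then $J$ is an interval of that grid, and Theorem 2.3 supplies the required path. ∎

## Appendix B. Layouts of load one

*Proof of the second case of Proposition 5.4.* Let
$$Q=\big(\{0,1\}^3\setminus\{(0,0,0),(1,1,1)\}\big)\times\{0\}^{d-3}.$$
This is a convex subset of $\mathbb Z^d$ whose comparability graph is a hexagon. Put $\Bbbk^2$ at each point. In one module, let all six maps be identities. In the other, replace one map by $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. The limits have dimensions $2$ and $1$, so the thickenings $M,N$ are at distance at least $1/2$. Their common support $R$ is convex, and all structure maps within $R$ are invertible.

Let $\Psi$ have load at most one, and fix $\rho>0$. Triangulate the plane by cutting each square of $\rho\mathbb Z^2$ along its increasing diagonal. Define a subcomplex $X$ as follows.

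- Its vertices are the lattice points whose list consists of a point of $R$.
- Its edges are the edges $p<q$ between such vertices with $B^{pq}\ne0$.
- Its triangles are those whose three edges belong to $X$.

In both $\Psi M$ and $\Psi N$, the edges of $X$ carry invertible maps and all other edges carry zero.

In a triangle $p<q<r$, the diagonal $pr$ belongs to $X$ if and only if both short edges do. This follows from $B^{pr}=B^{qr}B^{pq}$ and the convexity of $R$.

Suppose the upper-left triangle of a square is missing from $X$. Then its diagonal is missing, and we can cross it into the lower-right triangle, which is also missing. A missing lower-right triangle has a missing short edge. Crossing that edge leads to a missing upper-left triangle in the square below or to the right. Repeating these moves joins any missing triangle to infinity in the complement of $X$.

Therefore no simple closed edge loop in $X$ encloses a missing triangle. Every such loop bounds a disk in $X$, so the composite of the maps and inverse maps around it is the identity. Choose a basis at one vertex of each component and transport it along the edges. In both modules, every edge of $X$ then carries the identity of $\Bbbk^2$.

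So $\Psi M$ and $\Psi N$ are isomorphic on $\rho\mathbb Z^2$. Proposition 2.5(b) gives $\mathrm d_I(\Psi M,\Psi N)\le\rho$ for every $\rho>0$. ∎
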